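# Fair Exploration via Coalitional Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several groups share a learning algorithm, some of them pay for exploration that benefits the rest. We ask whether this cost can be divided so that no set of groups would do much better by learning separately. We answer the question at finite horizons, for arbitrary model classes, and for both Bayesian and worst-case regret. Up to an arbitrarily small additive term, there is always a policy under which no group does worse than it could alone, and no coalition of $k$ groups can reduce the regret of all its members by more than a factor $(1+o(1))\log k$. This factor is optimal, including its leading constant, already for $K$-armed bandits with independent arms. In contrast, a coalition can improve on the Nash bargaining solution by a factor arbitrarily close to $k$. Our main tool is a black-box method for running the learning algorithms of overlapping coalitions on a single stream of arrivals.

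**Keywords:** bandits; fairness; exploration; core; cost sharing

## 1. Introduction

A learning algorithm that serves several groups uses what it observes on one group to make decisions for the others. Pooling can lower total regret, but it also lets the algorithm charge exploration to groups that have little need for the information. We study whether the cost can be divided so that no part of the population would be much better off learning separately. Two applications motivate the question.

**Multi-Site Adaptive Trials.** Hospitals that join an adaptive trial accept that some of their patients will receive experimental treatments. A hospital's alternative is not limited to working alone. Several hospitals with similar patients can run a trial of their own, and the joint design should be defensible against that option.

**Overlapping Subpopulations.** In their study of warfarin dosing, Baek and Farias (2021) compute one fair policy for groups defined by race and another for groups defined by age. Neither policy promises anything to the groups of the other partition. If we take the groups to be race–age cells, then every race and every age band is a *coalition* of groups, and a guarantee for all coalitions covers both partitions.

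### 1.1 Bandits, Coalitions and the Core

Baek and Farias (2021) treat the division of regret as a bargaining problem. They compare each group's regret with the least regret it could achieve alone, and they construct policies that attain the Nash bargaining solution. Their theory concerns the coefficient of $\log T$ as $T\to\infty$, in two models where that coefficient is known exactly. They ask for a finite-time framework that does not depend on having tight regret bounds.

We give such a framework and extend its protection from single groups to all coalitions. The relevant solution concept is the *core*, the set of outcomes on which no coalition can improve. At a finite horizon the core can be empty. We therefore ask by what factor a coalition must be allowed to improve, and we determine this factor to first order.

### 1.2 Contributions

- *The Nash Solution is Unstable:* In grouped $K$-armed bandits, $k$ groups can leave the Nash solution and each reduce their regret by a factor arbitrarily close to $k$ (Proposition 1).
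- *Achievable Stability:* On some finite-horizon $K$-armed instances with $k$ groups, every policy can be improved on by some coalition by a factor $(1-o(1))\log k$ (Theorem 1).
- *A Stable Policy:* Our main result is that every grouped learning problem has a policy with factor $1$ for single groups and $(1+o(1))\log k$ for coalitions of size $k$ (Theorem 2). For suitable positive weights, this one policy approximately minimizes the weighted regret of every coalition. No assumption is made on the model class or the form of feedback.
- *Price of Stability:* Stability is compatible with Pareto optimality. With payments between groups, it is compatible with minimum total regret (Section 4.3).
- *Extensions:* However finely the population is divided, a factor $(1+o(1))\log T$ suffices, up to a total additive regret of $2$ (Theorem 4). When regret is measured against $\sqrt T$, the factor drops to $O(\sqrt{\log k/\log\log k})$ (Proposition 4).

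### 1.3 Simple Instance

**Example 1 (Three groups, three pools).** Three groups arrive equally often. A standard arm pays $1-\delta$ to anyone. There are also three large pools of untested arms, each available to a different pair of groups. An untested arm pays a fixed unknown reward, equal to $0$ or $1$ with equal probability.

Take $\delta$ small and $\delta T$ large. Waiting on the standard arm is then nearly free, but every group eventually needs an arm that pays $1$. Finding such an arm in a pool takes one failed pull on average.

Any two groups can therefore solve their problem at a total regret of about $1$, which they can split as they like. All three groups together must search two pools, at a total regret of about $2$. Under any policy, some pair pays about $4/3$ or more and prefers to leave.

It is tempting to run each of the three searches at half intensity. Two half-finished searches, however, may find nothing. The cost of turning fractional experiments into complete ones is the source of the factor $\log k$.

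### 1.4 Related Literature

Raghavan et al. (2018) show that a subpopulation can be harmed by sharing a bandit algorithm, and Jung et al. (2020) study free riding on the exploration of others. The closest work to ours is Baek and Farias (2021). Blanchard and Goyal (2025) give finite-time results for grouped $K$-armed bandits, where they minimize the largest group regret up to logarithmic factors. Neither of the last two papers gives guarantees to coalitions.

Blum and Lykouris (2020) protect overlapping subgroups in adversarial prediction, with fixed predictors as the benchmark. Krishnamurthy et al. (2026) study the core of a transferable-utility game among linear bandit agents, and Barnea et al. (2026) study collaboration among strategic bandit agents. Coalitional stability has also been studied in federated learning (Donahue and Kleinberg 2021, Chaudhury et al. 2022) and in data exchange, where Song et al. (2025) prove existence for concave payoffs and convex costs. Our main result uses neither transfers nor convexity of the learning problem.

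Several of our tools are classical. Balanced families are due to Bondareva (1963) and Shapley (1967), and Scarf (1967) applied them without transfers. Our weighted notion of stability is an approximate *inner core* (see Qin 1994). We find the weights by a fixed-point argument in the manner of Shapley (1969).

The link between approximate cores and the integrality gap of set cover is standard for transferable costs (Jain and Mahdian 2007). Our lower bound uses a random set system of the kind used by Feige (1998). The lottery in our policy is exponential-clock rounding (Buchbinder et al. 2013). Reusing a base algorithm's decision rule without updating it also appears in model selection (Pacchiano et al. 2020).

Rounding alone does not yield a learning policy. Overlapping coalitions compete for the same arrivals, each advances at the pace of its busiest member, and the other members incur regret while they wait. Our main technical contribution is a schedule under which this waiting costs only $o(\log k)$.

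### 1.5 Roadmap of Paper

- Section 2 gives the model and defines stability.
- Section 3 contains the negative results.
- Section 4 constructs the stable policy.
- Section 5 gives the two extensions.
- Section 6 discusses scope and open questions. Deferred proofs are in the appendices.

## 2. The Coalitional Framework for Bandits

All logarithms are natural. Spaces are standard Borel, and maps and kernels are measurable.

### 2.1 Grouped Bandit Model

Let $\mathcal G$ be a set of $G$ groups with arrival probabilities $p_g>0$, and let $\theta\in\Theta$ be an unknown parameter. At step $t$, a group $g_t\sim p$ and a context $X_t\sim P^{g_t}_\theta$ are drawn independently of the past. The decision maker sees both, chooses an available action $A_t$, and observes $Y_t\sim F_\theta(\cdot\mid g_t,X_t,A_t)$. The action has regret $\Delta_\theta(g_t,X_t,A_t)\ge0$. The regret of group $g$ under a policy $\pi$ is
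$$
R^g_T(\pi,\theta)=\mathbb E\Big[\sum_{t=1}^T \mathbf 1(g_t=g)\,\Delta_\theta(g_t,X_t,A_t)\Big].
$$

A *coalition* is a nonempty set $S\subseteq\mathcal G$. A coalition that learns separately serves and observes only its own arrivals. Its *record* lists, for each past step, the tuple $(g_t,X_t,A_t,Y_t)$ if $g_t\in S$, and a blank otherwise. A *policy for $S$* maps a random seed, the record, and the current group and context to an available action. The seed is drawn once and contains all of the policy's randomness.

We write $\Pi_S$ for the set of these policies. The formula above defines $R^g_T(\pi,\theta)$ for $\pi\in\Pi_S$ and $g\in S$. An unqualified *policy* is an element of $\Pi_{\mathcal G}$.

### 2.2 Background: The Core

An outcome is in the core if no coalition can make all of its members better off using its own resources. Existence results for the core compare the whole population with fractional divisions of it into coalitions.

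Accordingly, a *balanced family* is a finite list $(S_i,\pi_i,\lambda_i)_i$ with $\pi_i\in\Pi_{S_i}$, $\lambda_i>0$, and
$$
\sum_{i:\,g\in S_i}\lambda_i=1\qquad\text{for every }g\in\mathcal G. \tag{1}
$$
In Example 1, the three pairs with $\lambda_i=1/2$ form a balanced family whose fractional cost no policy can match.

### 2.3 Finite-Time Framework for Grouped Bandits

At a finite horizon there is no best policy for all $\theta$ at once, because a policy tailored to one $\theta$ can have zero regret there. Each group must therefore say how it evaluates a regret function.

A *criterion* $\rho_g$ maps nonnegative functions $f(\theta,T)$ to $[0,\infty]$. We require it to be monotone, subadditive and positively homogeneous. The *risk* of group $g$ is
$$
r^g(\pi)=\rho_g\big((\theta,T)\mapsto R^g_T(\pi,\theta)\big).
$$
Groups may use different criteria. Our only standing assumption is that each group $g$ has a policy in $\Pi_{\{g\}}$ with finite risk.

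For weights $w\in(0,\infty)^{\mathcal G}$, the least weighted risk that $S$ can achieve separately is
$$
\mathrm{OPT}_w(S)=\inf_{\pi'\in\Pi_S}\ \sum_{g\in S}w_g\,r^g(\pi').
$$

**Definition 1.** Let $\alpha=(\alpha_k)_{k\ge1}$ be positive numbers and let $\varepsilon>0$. A policy $\pi$ is *$(\alpha,\varepsilon)$-stable* if there are positive weights $w$ such that
$$
\sum_{g\in S}w_g\big(r^g(\pi)-\varepsilon\big)\le\alpha_{|S|}\,\mathrm{OPT}_w(S)\qquad\text{for every coalition }S. \tag{2}
$$

The same weights serve all coalitions. Stability implies the following approximate core property, in which no weights appear:
$$
\text{for all }S\text{ and }\pi'\in\Pi_S,\ \text{ some }g\in S\text{ has }\ r^g(\pi)\le\alpha_{|S|}\,r^g(\pi')+\varepsilon. \tag{3}
$$
The finite-time disagreement point is $d_g=\inf_{\pi'\in\Pi_{\{g\}}}r^g(\pi')$. If $\alpha_1=1$, stability gives $r^g(\pi)\le d_g+\varepsilon$ for every group. Our upper bounds establish (2), and our lower bounds apply even to (3).

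**Remark 1 (The weights cannot be fixed in advance).** Let $\theta$ be a fair bit, and consider Bayesian regret at horizon $T$ for two equally frequent groups. Group 1 can pass at no regret, or reveal $\theta$ at regret $1$. Group 2 must guess $\theta$, loses $1$ for each wrong guess, and gets no feedback.

The groups can jointly achieve total regret at most $3/2$. But $d_1=0$, so a stable policy reveals $\theta$ with probability at most $\varepsilon$. Group 2 then has regret at least $(1-\varepsilon)T/4$. With equal weights, (2) would require $\alpha_2=\Omega(T)$.

### 2.4 Examples of Models and Criteria

In a *grouped $K$-armed bandit*, each group has access to a subset of $K$ arms, and the reward of an arm does not depend on who pulls it. The model of Section 2.1 also covers contextual bandits with any function class and context distribution. It covers episodic reinforcement learning, where an action is a policy and an observation is a trajectory, as in Foster et al. (2021).

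The following are all criteria.

- *Bayesian regret at horizon $T$:* $\int f(\theta,T)\,\mu_g(d\theta)$, for a prior $\mu_g$.
- *Worst-case regret at horizon $T$:* $\sup_\theta f(\theta,T)$.
- *Regret relative to a benchmark:* $\sup_{\theta,T}f(\theta,T)/b_g(\theta,T)$, for a positive function $b_g$.
- *Asymptotic regret at $\theta_0$:* $\limsup_T f(\theta_0,T)/\log T$ if $f$ is subpolynomial in $T$ at every $\theta$, and $\infty$ otherwise.

In the third case, $b_g$ may be the regret of the algorithm that group $g$ would otherwise run. Stability with $\alpha_1=1$ then gives $R^g_T(\pi,\theta)\le(1+\varepsilon)b_g(\theta,T)$ at every parameter and every horizon.

## 3. Limits to Stability

We first show that bargaining does not protect coalitions, and then bound what any policy can achieve.

### 3.1 Instability of the Nash Solution

Consider grouped $K$-armed bandits with unit-variance Gaussian rewards and distinct means. Let $\Delta^g(a)$ be the gap of arm $a$ for group $g$. We use the following results of Baek and Farias (2021, Sections 2.4 and 4.1), with all quantities divided by $\log T$ and $T\to\infty$.

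- A group that runs KL-UCB alone has regret $\sum_{a:\Delta^g(a)>0}2/\Delta^g(a)$, which is optimal among consistent policies. A group's *gain* is the reduction from this value.
- Under their Nash solution PF-UCB, an arm that is optimal for no group is pulled $\max_g 2/\Delta^g(a)^2$ times, where $g$ ranges over the groups with access to it. These pulls account for all regret. They are divided among those groups so as to maximize the sum of the logarithms of the gains.

**Proposition 1.** *For all integers $k,n\ge1$, there is a grouped $K$-armed bandit in which a coalition of $k$ groups can reduce the asymptotic regret of each member, relative to PF-UCB, by the factor $kn/(n+k)$.*

*Proof.* Arms $1,\dots,n$ have distinct means $\theta(i)\in(0,1/4)$. Group $A_i$ has access to arm $i$ and to a private arm of mean $\theta(i)+\gamma$. Groups $B_1,\dots,B_k$ each have access to arms $1,\dots,n$ and to a common arm of mean $3/4$. All groups are equally frequent. Choose $\gamma>0$ so that all means are distinct and $\gamma^2<1/(4kn)$.

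Put $\Delta_i=3/4-\theta(i)>1/2$ and $C=\sum_i2/\Delta_i<4n$. Let $z_{ji}$ be the scaled number of pulls of arm $i$ by $B_j$. Then $B_j$ has regret $x_j=\sum_i\Delta_iz_{ji}$ and gain $C-x_j$, while $A_i$ has gain $\gamma\sum_jz_{ji}$. The constraints are $z\ge0$ and $\sum_jz_{ji}\le2/\gamma^2$.

Small positive $z$ makes all gains positive, so they are positive at the optimum. There $\sum_jz_{ji}<2kC<2/\gamma^2$, and the upper constraints are slack. The optimal gains are unique by strict concavity, so by symmetry all $x_j$ equal one value $x$.

Multiplying $z$ by $s$ is feasible for $s$ near $1$. Hence $n\log s+k\log(C-sx)$ is stationary at $s=1$, which gives $x=nC/(n+k)$. If the $B_j$ instead leave and run one copy of KL-UCB on their pooled arrivals, each has regret $C/k$. ∎

The Nash solution grants $B_j$ a share of the gain over learning alone. It overlooks that most of this gain is available to the $B_j$ without any other group.

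### 3.2 Lower Bound for All Policies

**Theorem 1.** *Fix $\eta\in(0,1)$, let $k$ be sufficiently large, and put $T=\lceil k^2\log^4k\rceil$. There is a grouped $K$-armed bandit with $k$ equally frequent groups and rewards in $[0,1]$, and a prior with independent arm means, for which the following holds under Bayesian regret at horizon $T$. For every policy $\pi$ there are a coalition $S$ and $\pi'\in\Pi_S$ with*
$$
r^g(\pi)>(1-\eta)\log k\cdot r^g(\pi')+\frac2k\qquad\text{for all }g\in S.
$$
*The same holds for worst-case regret over a suitable set of mean vectors.*

The instance enlarges Example 1. Each group has access to about a fraction $u$ of the pools, yet serving all groups requires searching about $(\log k)/u$ pools. By averaging, the groups with access to some one pool pay about $\log k$ in total, whereas they could search that pool for a total of about $1$. The full proof is in Appendix A.

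## 4. A Stable Policy and the Price of Stability

We now match Theorem 1. Set $\alpha_1=1$ and, for $k\ge2$,
$$
\alpha_k=\log k+\omega_k,\qquad \omega_k=5+\frac{10\log k}{\log(1+\log k)}. \tag{4}
$$
Thus $\alpha_k=(1+o(1))\log k$.

**Theorem 2.** *For every grouped bandit, all criteria $(\rho_g)_{g\in\mathcal G}$ and every $\varepsilon>0$, there is an $(\alpha,\varepsilon)$-stable policy, with $\alpha$ given by (4).*

The factor for a coalition depends only on its own size. It does not depend on the model, the horizon, the arrival probabilities or the number of other groups.

### 4.1 The Policy: Poisson Time-Sharing

Poisson time-sharing (PTS) takes a balanced family $(S_i,\pi_i,\lambda_i)_i$ as input and treats each $\pi_i$ as a black box. Its first two steps take place before any arrivals.

**1. Lottery.** For each $i$, draw an independent Poisson process of rate $\lambda_i$ on $[0,\infty)$. Call each point a *trial* $c$, with *index* $i$, *members* $S_c=S_i$, and *rank* equal to its position. The *host* of group $g$ is the trial of smallest rank that contains $g$. A trial is *open* if it hosts at least one group. Each open trial receives its own copy of $\pi_i$, with an independent seed and an empty record.

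**2. Speeds and shares.** For $j=0,1,\dots$, let $N_j(g)$ count the trials, open or not, that contain $g$ and have rank in $[j,j+1)$. An open trial $c$ with at least two members and rank in $[j,j+1)$ has *speed*
$$
\sigma_c=\frac{2^{-j-1}}{\max_{h\in S_c}N_j(h)}. \tag{5}
$$
Group $g$ gives *share* $q_{gc}=\sigma_c$ to each open trial $c$ that contains it and is not its host. It gives the remainder to its host, so that its shares sum to one. If the host $c$ has $g$ as its only member, set $\sigma_c=q_{gc}$.

**3. Service.** When group $g$ arrives, select a trial $c$ with probability $q_{gc}$, and let its copy choose the action. Then update the records using independent coins.

- The selected trial appends this step to its record with probability $\sigma_c/q_{gc}$.
- Each open trial $c'$ that does not contain $g$ appends a blank with probability $\sigma_{c'}$.
- No other record changes.

These probabilities are valid. Summed over all trials containing $g$, the right side of (5) is at most $\sum_j2^{-j-1}=1$. The share left for the host is therefore positive and at least its speed.

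**Theorem 3.** *For every balanced family, every group $g$, every $\theta$ and every $T$,*
$$
R^g_T(\pi^{\mathrm{PTS}},\theta)\le\sum_{i:\,g\in S_i}\lambda_i\,\alpha_{|S_i|}\,R^g_T(\pi_i,\theta).
$$

The proof rests on two lemmas, both proved in Appendix B. The first says that each copy behaves as it would in isolation, on a slower clock.

**Lemma 1.** *Condition on the lottery, and let $c$ be an open trial of index $i$ that contains $g$. The expected regret of $g$ on the steps up to $T$ that are served by $c$ equals*
$$
\frac{q_{gc}}{\sigma_c}\ \mathbb E\big[R^g_B(\pi_i,\theta)\big],\qquad B\sim\mathrm{Binomial}(T,\sigma_c).
$$

The second controls the lottery. Trials of high rank are slow, but a given group is unlikely to depend on one.

**Lemma 2.** *Let $g\in S_i$ and $k=|S_i|$. Let $E_i$ be the event that the host of $g$ has index $i$, and let $\sigma$ be the speed of that host.*

*(a) $\Pr(E_i)=\lambda_i$.*

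*(b) The expected number of open trials of index $i$ other than the host of $g$ is at most $\lambda_i\log k$.*

*(c) If $k\ge2$, then $\mathbb E[\sigma^{-1}\mathbf 1(E_i)]\le\lambda_i\omega_k$.*

*Proof of Theorem 3.* Regret is nondecreasing in the horizon. By Lemma 1, an open trial $c$ of index $i$ therefore contributes at most $(q_{gc}/\sigma_c)R^g_T(\pi_i,\theta)$ to the regret of a member $g$.

The ratio $q_{gc}/\sigma_c$ equals $1$ if $c$ is not the host of $g$, and also if $c$ is a host with one member. For any other host it is at most $1/\sigma_c$. By Lemma 2, the expected sum of these ratios over the open trials of index $i$ is at most $\lambda_i$ when $|S_i|=1$. It is at most $\lambda_i(\log k+\omega_k)$ when $|S_i|=k\ge2$. Summing over $i$ completes the proof. ∎

### 4.2 Choosing the Balanced Family

We next find a balanced family whose fractional risks already satisfy (2).

**Proposition 2.** *Let $(\alpha_k)$ be any positive numbers and let $\varepsilon>0$. There are positive weights $w$ and a balanced family such that the numbers $x_g=\sum_{i:g\in S_i}\lambda_i\alpha_{|S_i|}r^g(\pi_i)$ satisfy*
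$$
\sum_{g\in S}w_g(x_g-\varepsilon)\le\alpha_{|S|}\,\mathrm{OPT}_w(S)\qquad\text{for every coalition }S.
$$

For fixed weights, linear programming duality assigns each group a cost share to which no coalition objects. A group's actual weighted risk may exceed its share, in which case its weight should rise. Appendix C shows that this adjustment has a fixed point with the required property.

*Proof of Theorem 2.* Apply Proposition 2 with the factors (4), and run PTS on the resulting family. Each criterion is monotone, subadditive and homogeneous, so Theorem 3 gives $r^g(\pi^{\mathrm{PTS}})\le x_g$ for every $g$. Hence (2) holds. ∎

### 4.3 Price of Stability

A Pareto improvement preserves stability, so stability never forces waste. In finite problems we can also remove $\varepsilon$.

**Corollary 1.** *Suppose that contexts, actions and observations are finite, $\Delta$ is bounded, and each criterion is Bayesian or worst-case regret at horizon $T$. Then some Pareto optimal policy satisfies (3) with the factors (4) and $\varepsilon=0$. In particular, it has $r^g(\pi)\le d_g$ for every $g$.*

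*Proof.* Up to horizon $T$, every policy is a lottery over finitely many deterministic policies, and risks are continuous in that lottery. The set of risk profiles is therefore compact. Let $r^*$ be a limit point of the profiles given by Theorem 2 as $\varepsilon\to0$.

If some $\pi'\in\Pi_S$ had $\alpha_{|S|}r^g(\pi')<r^*_g$ for all $g\in S$, then (3) would fail for small $\varepsilon$ along the convergent sequence. So $r^*$ satisfies (3) with $\varepsilon=0$. Now choose a policy that minimizes $\sum_gr^g$ subject to $r\le r^*$. ∎

Without payments, stability can greatly increase total regret. Remark 1 shows that protecting single groups already does so. With payments, the cost of a regret-minimizing policy can be divided stably.

**Proposition 3.** *Write $\mathrm{OPT}$ for $\mathrm{OPT}_w$ with unit weights. There are real numbers $z_g$ with $\sum_{g}z_g=\mathrm{OPT}(\mathcal G)$ and $\sum_{g\in S}z_g\le\alpha_{|S|}\mathrm{OPT}(S)$ for every coalition $S$.*

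*Proof.* Minimize $\sum_S\lambda_S\alpha_{|S|}\mathrm{OPT}(S)$ over $\lambda\ge0$ with $\sum_{S\ni g}\lambda_S=1$ for all $g$. Theorem 3, applied to nearly optimal coalition policies, shows that the minimum is at least $\mathrm{OPT}(\mathcal G)$. By duality, some $y$ satisfies all the coalition inequalities and has $\sum_gy_g\ge\mathrm{OPT}(\mathcal G)$. Lower its entries until equality holds. ∎

## 5. Extensions to Fine Groups and Square-Root Regret

Both results of this section are proved in Appendix D.

### 5.1 Arbitrarily Fine Groups

One can avoid choosing a partition by making every covariate profile its own group. Coalitions may then contain far more than $T$ groups, and a truncated form of PTS gives a better bound. Let $N_T$ be the least positive integer with $(N_T+1)!\ge2T^2(1+\log T)$, so that $N_T=O(\log T/\log\log T)$.

**Theorem 4.** *Suppose that $\Delta\le1$ and each criterion is Bayesian or worst-case regret at a horizon $T\ge3$. For any finite number of groups, there are a policy $\pi$ and positive weights $w$ such that*
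$$
\sum_{g\in S}w_g\big(r^g(\pi)-2p_g\big)\le(\log T+5N_T)\,\mathrm{OPT}_w(S)\qquad\text{for every coalition }S.
$$

The allowances $2p_g$ sum to $2$ over the whole population. In Theorem 1 we have $p_g=1/k$ and $\log T=(2+o(1))\log k$. A factor $(1/2-o(1))\log T$ is therefore necessary, even with these allowances.

### 5.2 Square-Root Regret

When regret accumulates like $\sqrt T$, slow trials are cheap because they make little progress by time $T$.

**Proposition 4.** *Suppose that $\rho_g(f)=\sup_{\theta,T}f(\theta,T)/(b_g(\theta)\sqrt T)$ for positive functions $b_g$. Then Theorem 2 holds with $\alpha_1=1$ and $\alpha_k=1+\sqrt2+\sqrt{\omega_k}$ for $k\ge2$.*

This factor is below $10$ for coalitions of up to a million groups.

## 6. Discussion and Conclusion

### 6.1 Alternative Fairness Notions

**Bargaining.** Stability limits how much a coalition can be made to pay for others. It does not by itself prevent free riding, which is the concern that the Nash solution addresses. The two ideas can be combined. For fixed weights, the policies satisfying (2) are closed under lotteries, so the gain vectors dominated by $(d_g-r^g(\pi))_g$ for some such policy form a convex set. If that set contains a strictly positive vector, one can maximize Nash welfare over its closure.

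**Scope of the framework.** Theorem 3 holds for every parameter and horizon simultaneously. Theorem 2 is relative to criteria fixed in advance, whereas Baek and Farias (2021) obtain their asymptotic guarantee at every parameter at once. We also assume that a departing coalition leaves at the start and has no access to outsiders' data.

### 6.2 Conclusion and Future Directions

In any grouped learning problem, the cost of exploration can be shared so that every coalition of $k$ groups is protected up to a factor $(1+o(1))\log k$. No smaller leading term is possible in general.

Three questions remain. First, PTS runs at most $G$ copies of the input algorithms, but the balanced family comes from a fixed-point theorem, and we give no efficient method for finding it. Second, we have not optimized $\omega_k$, which dominates (4) for moderate $k$, so the best factors for small coalitions are open. Third, our worst-case lower bound uses a nonconvex parameter set. We do not know whether a constant factor suffices for worst-case regret over convex classes, such as linear contextual bandits.

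## Appendix A. Proof of Theorem 1

Fix $u\in(0,1/10)$ with $8u\le\eta$, and set
$$
n=\lceil\log^2k\rceil,\qquad m=\Big\lfloor\frac{(1-2u)\log k}{u}\Big\rfloor,\qquad \delta=\frac1{4k\log k}.
$$
All $o(1)$ terms refer to $k\to\infty$ and are uniform over policies.

### A.1 The Instance

For large $k$ there are sets $S_1,\dots,S_n\subseteq\mathcal G$ with two properties:

1. Every group lies in at least $(1-u)un$ of the sets.
2. No collection of at most $m$ of the sets covers $\mathcal G$.

To see this, put each group in each set independently with probability $u$. By the Chernoff bound, the first property fails with probability at most $ke^{-u^3n/2}=o(1)$. A fixed collection of at most $m$ sets misses a given group with probability at least
$$
(1-u)^m\ge e^{-mu/(1-u)}\ge k^{-(1-2u)/(1-u)}\ge k^{u-1}.
$$
These events are independent across groups, so the second property fails with probability at most $2^ne^{-k^u}=o(1)$.

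Fix such sets. Every group has access to a standard arm with reward $1-\delta$. For each $j$ there is a pool of $T$ arms available to the groups in $S_j$. Each pool arm is *good*, with reward $1$, or *bad*, with reward $0$. Under the prior, these types are independent fair bits.

Let $\Theta'$ be the set of type assignments in which every pool has at least $(1-u)T/2$ good arms. The worst-case criterion is taken over $\Theta'$. By Hoeffding's inequality,
$$
\kappa:=T\Pr(\theta\notin\Theta')\le Tne^{-u^2T/2}=o(k^{-2}).
$$
Let $\bar R^g(\pi)$ denote Bayesian regret. Since regret per step is at most $1$, both criteria satisfy, for any policy or coalition policy serving $g$,
$$
\bar R^g(\pi)-\kappa\le r^g(\pi)\le\sup_{\theta\in\Theta'}R^g_T(\pi,\theta)+\kappa. \tag{6}
$$

### A.2 Every Policy Has Large Total Regret

Fix $\pi$ and put $\bar R=\sum_g\bar R^g(\pi)$. Let $D$ be the number of distinct good arms pulled by time $T$.

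Given the past, the first pull of a pool arm is equally likely to be good or bad. The expected number of distinct bad arms pulled is therefore $\mathbb E[D]$. On $\Theta'$ each bad pull has regret $1$, so
$$
\bar R\ge\mathbb E[D]-\kappa. \tag{7}
$$

If $D\le m$, then good arms were pulled in at most $m$ pools. By the second property, some group never pulled a good arm. On $\Theta'$, that group had regret at least $\delta$ at each arrival. With probability $1-o(1)$, we have $\theta\in\Theta'$ and every group arrives at least $T/(2k)$ times. Since $\delta T/(2k)\ge(\log^3k)/8$,
$$
\Pr(D\le m)\le\frac{8\bar R}{\log^3k}+o(1).
$$
If $\bar R\le m$, this probability is $o(1)$, and (7) gives $\bar R\ge(1-o(1))m$. The same bound is trivial if $\bar R>m$. By (6),
$$
\sum_gr^g(\pi)\ge(1-o(1))m.
$$

### A.3 The Departing Coalition

By the first property, $\sum_j\sum_{g\in S_j}r^g(\pi)\ge(1-u)un\sum_gr^g(\pi)$. For large $k$, some $j$ therefore satisfies
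$$
\sum_{g\in S_j}r^g(\pi)\ge(1-4u)\log k.
$$
Put $e_g=r^g(\pi)-3/k$ and $S=\{g\in S_j:e_g>0\}$. Then, for large $k$,
$$
E:=\sum_{g\in S}e_g\ge(1-4u)\log k-3\ge(1-5u)\log k.
$$

Define $\pi'\in\Pi_S$ as follows. It designates one member as the explorer, choosing $g$ with probability $e_g/E$. At each of its arrivals, the explorer pulls a uniformly random arm of pool $j$, until it finds a good one. The other members use the standard arm in the meantime. Afterwards, all members use the good arm.

For $\theta\in\Theta'$, the expected number of attempts is at most $2/(1-u)\le3$. The expected number of failures is at most $(1+u)/(1-u)\le1+3u$. Arrival probabilities are equal, so by Wald's identity each other member arrives at most three times in expectation during the search. By (6), for large $k$,
$$
r^g(\pi')\le(1+3u)\frac{e_g}{E}+4\delta .
$$
Since $(1-8u)(1+3u)\le1-5u$ and $4\delta\log k=1/k$, every $g\in S$ satisfies
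$$
(1-8u)\log k\cdot r^g(\pi')+\frac2k<e_g+\frac3k=r^g(\pi).\qquad∎
$$

## Appendix B. Analysis of Poisson Time-Sharing

### B.1 Proof of Lemma 1

Fix $\theta$ and the lottery, and write $\sigma=\sigma_c$. Call a pair consisting of a seed and a record a *state*.

When $\pi_i$ runs in isolation, its state is a Markov chain. Let $\nu$ be its initial law and $Q=\sum_hp_hQ_h$ its kernel, where $Q_h$ is the transition on an arrival of group $h$. For $h\notin S_i$, the transition $Q_h$ appends a blank. For $h\in S_i$, it draws a context, applies $\pi_i$, draws an observation, and appends the result.

Let $\ell(z)$ be the expected regret of the action chosen by $\pi_i$ in state $z$, for a fresh context from group $g$. Put $a_n=p_g\int\ell\,d(\nu Q^n)$. Then $R^g_M(\pi_i,\theta)=\sum_{n<M}a_n$ for every $M\ge0$.

Let $Z_t$ be the state of the copy in trial $c$ just before step $t$ of PTS. Condition on the entire past, including the seeds of all copies, and on $g_t=h$.

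- If $h\notin S_i$, a blank is appended with probability $\sigma$.
- If $h\in S_i$, the copy acts and records with probability $q_{hc}\cdot\sigma/q_{hc}=\sigma$. This event does not depend on the context. Given the event, the appended entry has the same law as under $Q_h$.

In both cases the conditional transition is
$$
L_h=(1-\sigma)I+\sigma Q_h. \tag{8}
$$
Hence $(Z_t)$ is a Markov chain with kernel $(1-\sigma)I+\sigma Q$. The law of $Z_t$ is $\sum_n\Pr(B_{t-1}=n)\,\nu Q^n$, where $B_t$ counts the successes in $t$ independent Bernoulli($\sigma$) experiments.

The arrival, the context and the selection at step $t$ are independent of $Z_t$. The expected regret of $g$ on the steps served by $c$ is therefore
$$
q_{gc}\sum_{t=1}^T\sum_n\Pr(B_{t-1}=n)\,a_n .
$$
Now $\sigma\Pr(B_{t-1}=n)$ is the probability that success number $n+1$ occurs in experiment $t$. Summing over $t\le T$ gives $\Pr(B_T>n)$. The regret thus equals
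$$
\frac{q_{gc}}\sigma\sum_n\Pr(B_T>n)\,a_n=\frac{q_{gc}}\sigma\,\mathbb E\big[R^g_{B_T}(\pi_i,\theta)\big].\qquad∎
$$

### B.2 Proof of Lemma 2

Let $\Xi$ be the set of all trials. The Mecke equation (Last and Penrose 2017, Theorem 4.1) states that, for nonnegative measurable $\varphi$,
$$
\mathbb E\sum_{c\in\Xi\text{ of index }i}\varphi(c,\Xi)=\lambda_i\int_0^\infty\mathbb E\,\varphi\big((i,\tau),\,\Xi\cup\{(i,\tau)\}\big)\,d\tau .
$$
By (1), the ranks of the trials containing any given group form a Poisson process of rate one. An added trial $(i,\tau)$ therefore hosts a given member with probability $e^{-\tau}$.

*(a)* The Mecke equation gives $\Pr(E_i)=\lambda_i\int_0^\infty e^{-\tau}d\tau=\lambda_i$.

*(b)* By a union bound, the added trial is open with probability at most $\min(1,ke^{-\tau})$. This function has integral $1+\log k$. Subtracting (a) gives the claim.

*(c)* Let $j=\lfloor\tau\rfloor$, and condition on the added trial hosting $g$. This is the event that $\Xi$ has no points in a fixed region, so $\Xi$ remains a Poisson process, with that region removed from its intensity. For each $h\in S_i$ we then have $N_j(h)=1+M_h$, where $M_h$ is Poisson with mean at most one.

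The $M_h$ may be dependent. For any $s>0$, Jensen's inequality gives
$$
\exp\big(s\,\mathbb E\max_hM_h\big)\le\sum_h\mathbb E\,e^{sM_h}\le k\exp(e^s-1).
$$
Taking $s=\log(1+\log k)$ yields $\mathbb E\max_hM_h\le2\log k/\log(1+\log k)$. By (5) and the Mecke equation,
$$
\mathbb E[\sigma^{-1}\mathbf 1(E_i)]\le\lambda_i\Big(1+\frac{2\log k}{\log(1+\log k)}\Big)\int_0^\infty2^{\lfloor\tau\rfloor+1}e^{-\tau}d\tau .
$$
The claim follows because
$$
\int_0^\infty2^{\lfloor\tau\rfloor+1}e^{-\tau}d\tau=\frac{2(e-1)}{e-2}<5. \tag{9}
$$
∎

## Appendix C. Proof of Proposition 2

**Reduction to finitely many policies.** Fix for each group a single-group policy of finite risk, and let $M\ge1$ bound these risks. Put $\delta=\min\{1/2,\varepsilon/(2GM)\}$ and $W=[\delta,1]^{\mathcal G}$.

A coalition can run its members' single-group policies side by side, so $\mathrm{OPT}_w(S)$ is finite. It is also concave in $w$, and hence continuous on the open positive orthant. For each $w\in W$ and each $S$, choose $\pi'\in\Pi_S$ with
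$$
\alpha_{|S|}\sum_{g\in S}w_gr^g(\pi')<\alpha_{|S|}\mathrm{OPT}_w(S)+\frac{\delta\varepsilon}2. \tag{10}
$$
The same $\pi'$ satisfies (10) on a neighborhood of $w$.

By compactness, there is a finite list $(S_i,\pi_i)_i$ with finite risks that contains, for every $w\in W$ and every $S$, a policy for $S$ satisfying (10). Add the fixed single-group policies to this list. Define $c_i\in\mathbb R_+^{\mathcal G}$ by $c_{ig}=\alpha_{|S_i|}r^g(\pi_i)$ for $g\in S_i$, and $c_{ig}=0$ otherwise.

We may assume that $M$ was chosen at the outset to bound also $\alpha_1$ times the risks of the fixed single-group policies.

**Cost shares.** For $w\in W$, consider the dual pair of linear programs
$$
\min_{\lambda\ge0}\Big\{\sum_i\lambda_i\langle w,c_i\rangle:\ \sum_{i:g\in S_i}\lambda_i=1\ \ \forall g\Big\},
\qquad
\max_{y}\Big\{\sum_gy_g:\ \sum_{g\in S_i}y_g\le\langle w,c_i\rangle\ \ \forall i\Big\}.
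$$
The primal feasible set $\Lambda$ is nonempty and compact. Both programs therefore have optimal solutions, with the same nonnegative value.

The single-group constraints give $y_g\le w_gM$. Since an optimal $y$ also has $\sum_gy_g\ge0$, it lies in $Y=[-GM,M]^{\mathcal G}$.

Let $O(w)\subseteq\Lambda\times Y$ be the set of optimal pairs. It is nonempty and convex. Its graph is closed, because optimality means feasibility together with equality of the two objectives.

**Fixed point.** Write $x(\lambda)=\sum_i\lambda_ic_i$. On $W\times\Lambda\times Y$, define the correspondence
$$
(w,\lambda,y)\ \mapsto\ \Big(\operatorname*{argmax}_{w'\in W}\sum_gw'_g\big(w_gx_g(\lambda)-y_g\big)\Big)\times O(w).
$$
It maps a nonempty compact convex set to its nonempty convex subsets and has a closed graph. By Kakutani's theorem (1941), it has a fixed point $(w,\lambda,y)$.

Put $x=x(\lambda)$ and $e_g=w_gx_g-y_g$. Strong duality gives $\sum_ge_g=0$. The maximization over $W$ has two consequences.

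- If $e_g<0$, then $w_g=\delta$, and so $-e_g\le y_g\le\delta M$.
- If $e_g>0$, then $w_g=1$. Since the $e_h$ sum to zero, the previous case gives $e_g\le G\delta M\le\varepsilon/2$.

Thus $w_g(x_g-\varepsilon/2)\le y_g$ for every $g$.

Fix a coalition $S$, and take $i$ with $S_i=S$ such that $\pi_i$ satisfies (10) at $w$. Then
$$
\sum_{g\in S}w_g\Big(x_g-\frac\varepsilon2\Big)\le\sum_{g\in S}y_g\le\langle w,c_i\rangle\le\alpha_{|S|}\mathrm{OPT}_w(S)+\frac\varepsilon2\sum_{g\in S}w_g,
$$
where the last step uses $\delta\le\sum_{g\in S}w_g$. The indices with $\lambda_i>0$ form the required balanced family. ∎

## Appendix D. Proofs for the Extensions

### D.1 Proof of Theorem 4

Write $N=N_T$ and $\beta=\log T+5N$. Given a balanced family, modify PTS as follows.

- Keep only the trials of rank at most $\log T$.
- Give every open trial with rank in $[j,j+1)$ the speed $2^{-j-1}/N$, including trials with one member.
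- A group without a host takes arbitrary actions. On its arrivals, open trials append blanks as usual.
- Call $h$ *overloaded* if $N_j(h)>N$ for some $j$. From the first arrival of an overloaded group onward, abandon the scheme and act arbitrarily.

The speeds of the trials containing a group that is not overloaded sum to at most one. The policy is therefore well defined until abandonment. We bound three contributions to the regret of group $g$.

**No host.** This event has probability $e^{-\log T}=1/T$ and is independent of the arrivals. It contributes at most $p_g$.

**Abandonment.** A Poisson variable of mean at most one exceeds $N$ with probability at most $1/(N+1)!$. Each group is thus overloaded with probability at most $(1+\log T)/(N+1)!\le1/(2T^2)$. The lottery is independent of the arrivals. Given any arrival sequence, abandonment by time $T$ therefore has probability at most $1/(2T)$. It contributes at most $p_g/2$.

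**Service before abandonment.** Condition on the lottery, and kill the chain $(Z_t)$ of Appendix B.1 at abandonment. By (8), its kernel becomes $\sum_{h\text{ not overloaded}}p_hL_h$, which is dominated by $\sum_hp_hL_h$. Since $\ell\ge0$, the expression in Lemma 1 remains an upper bound for a group that is not overloaded. An overloaded group is never served before abandonment.

The expected number of retained trials of index $i$ is $\lambda_i\log T$. Each open trial other than the host has $q_{gc}/\sigma_c=1$. For the host, the Mecke equation and (9) give $\mathbb E[\sigma^{-1}\mathbf 1(E_i)]\le5N\lambda_i$.

Combining the three contributions, for every $\theta$,
$$
R^g_T(\pi,\theta)\le\beta\sum_{i:g\in S_i}\lambda_iR^g_T(\pi_i,\theta)+\tfrac32p_g .
$$
Taking a prior average or a supremum over $\theta$ gives the same inequality for risks. Finally, choose the family by Proposition 2, with all factors equal to $\beta$ and with $\varepsilon=\frac12\min_gp_g$. ∎

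### D.2 Proof of Proposition 4

Choose the family by Proposition 2 with the stated factors, and run PTS. By the definition of the criterion, $R^g_M(\pi_i,\theta)\le r^g(\pi_i)b_g(\theta)\sqrt M$ for all $M$. By Lemma 1 and Jensen's inequality, an open trial $c$ of index $i$ contributes at most
$$
\frac{q_{gc}}{\sqrt{\sigma_c}}\ r^g(\pi_i)\,b_g(\theta)\sqrt T
$$
to the regret of a member $g$. We bound the expected sum of the multipliers $q_{gc}/\sqrt{\sigma_c}$ over the open trials of index $i$.

If $|S_i|=1$, only the host contributes, with multiplier $\sqrt{\sigma_c}\le1$. By Lemma 2(a), the expected sum is at most $\lambda_i$.

Suppose that $|S_i|=k\ge2$. An open trial other than the host, with rank in $[j,j+1)$, has multiplier $\sqrt{\sigma_c}\le2^{-(j+1)/2}$. These trials contribute at most
$$
\lambda_i\sum_{j\ge0}2^{-(j+1)/2}=\lambda_i(1+\sqrt2).
$$
By the Cauchy–Schwarz inequality and Lemma 2, the host contributes at most
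$$
\mathbb E[\sigma^{-1/2}\mathbf 1(E_i)]\le\sqrt{\Pr(E_i)\,\mathbb E[\sigma^{-1}\mathbf 1(E_i)]}\le\lambda_i\sqrt{\omega_k}.
$$
Dividing by $b_g(\theta)\sqrt T$ and taking the supremum over $\theta$ and $T$ gives $r^g(\pi^{\mathrm{PTS}})\le x_g$. Hence (2) holds. ∎
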